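\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bos}{\texttt{<bos>}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Position Recovery in Transformers\\ Without Positional Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder-only Transformer with no positional encoding (NoPE) can still work out where each token stands.
\citet{Kazemnejad} showed that its first layer can write the position $t$ into the hidden state, and that later layers can then attend by relative distance.
Their argument computes $1/t$, cites a construction that bypasses layer normalization, and cites universal approximation to turn $1/t$ into $t$.
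We give a short, self-contained proof that needs neither cited result.
The states that reach the feed-forward sub-layer are pairwise non-parallel, however they are rescaled, and a few lines of linear algebra show that this suffices.
The proof recovers positions exactly, for ReLU and GeLU, with no bias terms and with arbitrary token content.
We also show that approximate recovery needs no feed-forward sub-layer at all, whereas exact recovery with one head needs a number of ReLU neurons linear in the context length.
\end{abstract}

\section{Introduction}

Causal Transformers can model sequences without being told the position of any token \citep{Tsai,Haviv}.
The main theorem of \citet{Kazemnejad} offers an explanation: one attention head and one feed-forward sub-layer suffice to write the positions $1,\dots,T+1$ into the hidden state.
Relative encoding in later layers follows from it.

The original proof has three steps.
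First, a head with uniform attention gives weight $1/t$ to the initial \bos{} token.
Second, layer normalization, which would divide this signal by a factor that depends on the content, is bypassed following \citet{Akyurek}.
Third, a universal approximation theorem \citep{Park} is invoked to compute the reciprocal.
The first step is a one-line calculation.
The work lies in the other two, which are imported and which yield approximations.

This leaves a natural question: does the network need to undo the normalization at all?
We show that it does not, because the \emph{direction} of the hidden state already identifies the position.
Our findings are as follows.
\begin{itemize}
\item Exact recovery of absolute positions follows from the fact that no two distinct states of the first layer are parallel. The whole proof, including its one lemma, is in Appendix~\ref{app:abs} and relies on no cited result.
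\item If an arbitrarily small error is acceptable, attention alone recovers positions, by a one-line identity.
\item With one head and ReLU, exact recovery needs width linear in $T$. Hence no proof of the exact statement in that setting can dispense with the feed-forward sub-layer.
\end{itemize}

\section{Background: Transformers Without Positional Encoding}
\label{sec:background}

We use the model of \citet[Appendix B.1]{Kazemnejad}.

\paragraph{Inputs}
The vocabulary has $V\ge2$ tokens.
An input is a sequence $[\bos,x_1,\dots,x_T]$ with all $x_i\ne\bos$, and its positions are numbered $t=1,\dots,T+1$.
The initial state $h^{(0)}_t\in\R^d$, where $d\ge3$, is the embedding of the token at position $t$.
We write $e_1,e_2,\dots$ for standard basis vectors, $z[j]$ for the $j$-th coordinate of $z$, and $x_+=\max(x,0)$.

\paragraph{Architecture}
A head in layer $l$ has matrices $W_Q,W_K,W_V\in\R^{h\times d}$ and $W_O\in\R^{d\times h}$.
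With $q_t=W_Qh^{(l-1)}_t$ and $k_i=W_Kh^{(l-1)}_i$, its output is
\[
o_t=W_O\,\frac{\sum_{i\le t}\exp\ip{q_t}{k_i}\;W_Vh^{(l-1)}_i}{\sum_{i\le t}\exp\ip{q_t}{k_i}} .
\]
The layer computes
\begin{equation}
z_t=h^{(l-1)}_t+\sum_{\text{heads}}o_t,
\qquad
h^{(l)}_t=z_t+W_2\,\sigma\bigl(W_1^\top\lambda(z_t)\bigr).
\label{eq:layer}
\end{equation}
Here $\sigma$ is ReLU or GeLU, and $W_1,W_2\in\R^{d\times m}$.
As in the original proof, the width $m$ may be as large as needed; zero columns pad it to a multiple of $d$.
Layer normalization \citep{Ba} centers and rescales:
\[
\lambda(z)=\frac{\bar z}{r(z)},\qquad
\bar z[j]=z[j]-\frac1d\sum_{i=1}^d z[i],\qquad
r(z)=\sqrt{\|\bar z\|^2/d+\epsilon},
\]
for a fixed $\epsilon\ge0$.
A trainable gain and bias, if present, are left at $1$ and $0$.

\paragraph{Reserved coordinates}
We keep the conventions of the original proof.
The embedding of a token $x$ is
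\[
(1,\ \mathbf 1_{x=\bos},\ 0,\ *,\dots,*),
\]
where the starred entries are arbitrary.
We control one head of the first layer.
The other heads of that layer are arbitrary, except that their outputs vanish in the first three coordinates.

\section{Why Can NoPE Recover Positions?}

\subsection{Non-parallel states suffice for absolute and relative positions}

\begin{restatable}[\textbf{Absolute Encoding}]{thm}{Absolute}
\label{thm:abs}
Fix $T$, the embeddings and the other heads as in Section~\ref{sec:background}.
There are first-layer weights $W_Q,W_K,W_V,W_O,W_1,W_2$, writing only to the third coordinate, such that $h^{(1)}_t[3]=t$ for every input and every $t=1,\dots,T+1$.
\end{restatable}

This is Theorem~1 of \citet{Kazemnejad}, with exact equality and with one set of weights for all inputs.
The proof is in Appendix~\ref{app:abs}.
The idea is that differences of coordinates survive centering.
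One such difference reveals $t$, and another shows that distinct centered states are never parallel.
On finitely many non-parallel vectors, a feed-forward sub-layer can output any values we like, so the factors $r(z_t)$ never have to be computed or controlled.
Relative encoding then follows as in the original paper.

\begin{restatable}[\textbf{Relative Encoding}]{thm}{Relative}
\label{thm:rel}
Let $h\ge2$, let the first layer be as in Theorem~\ref{thm:abs}, and let later layers preserve the reserved coordinates.
Then any head in any layer $l\ge2$ can be parameterized so that
\[
\ip{q_t}{k_i}=f_{\mathrm{cnt}}(q_t,k_i)+f_{\mathrm{rel}}(t-i),
\]
with a content term $f_{\mathrm{cnt}}$ and a nonconstant distance term $f_{\mathrm{rel}}$.
\end{restatable}

For completeness, Appendix~\ref{app:rel} gives the short verification.

\subsection{The feed-forward sub-layer is needed only for exactness}

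The next result is not used in the proofs of the two theorems.
It shows how much further the construction can be reduced.

\begin{restatable}[\textbf{Width}]{prop}{Width}
\label{prop:width}
In parts (b) and (c), let $\sigma$ be ReLU and let the other heads output zero.
\begin{enumerate}
\item[(a)] For every $\delta>0$, one head achieves $|h^{(1)}_t[3]-t|\le\delta$ for all inputs and all $t\le T+1$, with $W_1=W_2=0$.
\item[(b)] If the embeddings of all tokens other than \bos{} have equal norms and equal coordinate sums, then Theorem~\ref{thm:abs} holds with $m=T+1$.
\item[(c)] Any weights that achieve $h^{(1)}_t[3]=t$ for all inputs and all $t\le T+1$ have $m\ge T/6-1$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:width}.

\section{Discussion}

\paragraph{What becomes simpler}
The original argument treats the feed-forward sub-layer as a device for evaluating $x\mapsto1/x$.
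It must therefore deliver the number $1/t$ through the normalization and then approximate a nonlinear function.
Written out, this takes a bypass construction, an approximation theorem, and an estimate of how the first error passes through the second step.
Exact integers would need a further argument.
Our proof replaces all of this with two coordinate differences and one linear independence argument.
It has no error terms and no auxiliary coordinates.

\paragraph{Other position codes}
The proof uses only that the desired output is a function of $t$.
Changing $W_2$ therefore lets the same neurons add any position vector $p_t\in\R^d$ to the hidden state, for example a sinusoidal one.

\section{Related Work}

\paragraph{Position from the causal mask}
The closest work is \citet{Kazemnejad}.
We take from it both theorems, the reserved coordinates, the uniform head (up to a sign), and the construction for Theorem~\ref{thm:rel}.
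The uniform head comes in turn from \citet{Weiss} and \citet{Lindner}.
\citet{Yin} reuse the universal approximation step for a modified mask.
Storing a count in a direction, so that it survives normalization, is the idea behind the layer-norm hash of \citet{Merrill}.
It also appears in \citet{Hayakawa} and in the preprint \emph{Position Without Positional Embeddings} \citeyearpar{Directional}.
Both of these use a raised attention score on \bos{}, as we do in Proposition~\ref{prop:width}(a).
They obtain an angular code and a monotone code for the position, respectively, rather than the integer itself.

\paragraph{Exact computation in feed-forward sub-layers}
\citet{Yehudai} recover a count from its reciprocal with a ReLU network of linear width, and show that this inversion needs such width.
Proposition~\ref{prop:width}(c) is a counterpart for exact recovery that allows any head and includes normalization.
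\citet{Yang} give exact constructions of piecewise linear functions using bias terms.
These constructions offer elementary substitutes for universal approximation, but normalization must still be handled separately.
The linear independence behind our Lemma~\ref{lem:fit}, and its proof at a kink of the ReLU, are known; see \citet[Lemma~3]{Tian} and the related Theorem~3.1 of \citet{Du}.
Our contribution is to observe that it applies directly to the normalized NoPE states, which removes both imported steps at once.

\section{Conclusion}

We gave an elementary proof that the first layer of a NoPE Transformer can recover absolute positions exactly.
Uniform causal attention sends different positions to different directions, normalization keeps them apart, and the feed-forward sub-layer labels each direction with its position.

\section*{Limitations}

Like the original theorems, our results concern the existence of real-valued weights for a given $T$, and say nothing about training.
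The proof of Theorem~\ref{thm:abs} uses one neuron per distinct centered state.
This is $T+1$ neurons for a single input, and at most $1+(V-1)T$ for all inputs when the other heads output zero.
With arbitrary other heads it can be exponential in $T$.
The original theorem asserts no width bound, and Proposition~\ref{prop:width}(a) covers that case to any accuracy with no neurons.

\begin{thebibliography}{99}

\bibitem[Aky\"urek et~al.(2023)]{Akyurek}
E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma, and D.~Zhou.
What learning algorithm is in-context learning? Investigations with linear models. \emph{ICLR}, 2023.

\bibitem[Ba et~al.(2016)]{Ba}
J.~L. Ba, J.~R. Kiros, and G.~E. Hinton.
Layer normalization. arXiv:1607.06450, 2016.

\bibitem[Du et~al.(2019)]{Du}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019. arXiv:1810.02054.

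\bibitem[Haviv et~al.(2022)]{Haviv}
A.~Haviv, O.~Ram, O.~Press, P.~Izsak, and O.~Levy.
Transformer language models without positional encodings still learn positional information. \emph{Findings of EMNLP}, 2022.

\bibitem[Hayakawa and Sato(2024)]{Hayakawa}
D.~Hayakawa and I.~Sato.
Theoretical analysis of hierarchical language recognition and generation by Transformers without positional encoding. arXiv:2410.12413, 2024.

\bibitem[Kazemnejad et~al.(2023)]{Kazemnejad}
A.~Kazemnejad, I.~Padhi, K.~Natesan Ramamurthy, P.~Das, and S.~Reddy.
The impact of positional encoding on length generalization in Transformers. \emph{NeurIPS}, 2023. arXiv:2305.19466.

\bibitem[Lindner et~al.(2023)]{Lindner}
D.~Lindner et al.
Tracr: Compiled Transformers as a laboratory for interpretability. \emph{NeurIPS}, 2023.

\bibitem[Merrill and Sabharwal(2024)]{Merrill}
W.~Merrill and A.~Sabharwal.
The expressive power of Transformers with chain of thought. \emph{ICLR}, 2024.

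\bibitem[Park et~al.(2021)]{Park}
S.~Park, C.~Yun, J.~Lee, and J.~Shin.
Minimum width for universal approximation. \emph{ICLR}, 2021.

\bibitem[Position Without Positional Embeddings(2026)]{Directional}
Position without positional embeddings: A directional mechanism in NoPE Transformers. Preprint, arXiv:2612.41896, 2026.

\bibitem[Tian(2019)]{Tian}
Y.~Tian.
Student specialization in deep ReLU networks with finite width and input dimension. arXiv:1909.13458, 2019.

\bibitem[Tsai et~al.(2019)]{Tsai}
Y.-H.~H. Tsai, S.~Bai, M.~Yamada, L.-P. Morency, and R.~Salakhutdinov.
Transformer dissection: An unified understanding for Transformer's attention via the lens of kernel. \emph{EMNLP}, 2019.

\bibitem[Weiss et~al.(2021)]{Weiss}
G.~Weiss, Y.~Goldberg, and E.~Yahav.
Thinking like Transformers. \emph{ICML}, 2021.

\bibitem[Yang et~al.(2025)]{Yang}
A.~Yang et al.
The Transformer cookbook. arXiv:2510.00368, 2025.

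\bibitem[Yehudai et~al.(2024)]{Yehudai}
G.~Yehudai et al.
When can Transformers count to $n$? arXiv:2407.15160, 2024.

\bibitem[Yin et~al.(2024)]{Yin}
Q.~Yin et al.
StableMask: Refining causal masking in decoder-only Transformer. arXiv:2402.04779, 2024.

\end{thebibliography}

\appendix

\section{Proofs}

The notation is that of Section~\ref{sec:background}.
Two nonzero vectors are \emph{parallel} if one is a real multiple of the other.

\subsection{Absolute Positions in the First Layer}
\label{app:abs}

\begin{lem}
\label{lem:fit}
Let $y_1,\dots,y_N\in\R^d$ be nonzero and pairwise non-parallel, and let $g_1,\dots,g_N\in\R$.
There are $w_1,\dots,w_N\in\R^d$ and $c_1,\dots,c_N\in\R$ with $\sum_jc_j\,\sigma(\ip{w_j}{y_i})=g_i$ for every $i$.
\end{lem}

\begin{proof}
It suffices to show that the vectors $(\sigma(\ip{w}{y_i}))_{i\le N}$, for $w\in\R^d$, span $\R^N$, since $N$ of them then form a basis.
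Otherwise there is a relation $\sum_ia_i\,\sigma(\ip{w}{y_i})=0$ for all $w$, with, say, $a_1\ne0$.
Both activations satisfy $\sigma(sx)/s\to x_+$ as $s\to\infty$, so scaling $w$ gives
\[
\sum_ia_i\ip{w}{y_i}_+=0\qquad\text{for all }w .
\]
The hyperplanes $y_i^\perp$ are distinct, so some point lies on $y_1^\perp$ and on none of the others.
At that point every term of the sum is differentiable in $w$ except the first, a contradiction.
\end{proof}

\Absolute*

\begin{proof}
We first construct the head.
Take $W_Q=W_K=0$, $W_V=e_1e_2^\top$ and $W_O=-e_3e_1^\top$.
Position $t$ attends uniformly to $t$ tokens, exactly one of which is \bos{}, so
\[
z_t=(1,\ \mathbf 1_{t=1},\ -1/t,\ *,\dots,*).
\]
Centering preserves differences of coordinates, and hence
\[
\bar z_t[1]-\bar z_t[3]=1+1/t,
\qquad
\bar z_t[1]-\bar z_t[2]=\mathbf 1_{t>1}.
\]

Let $Z$ be the finite set of vectors $\bar z_t$ that occur over all inputs and positions.
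By the first identity, each vector of $Z$ is nonzero and determines its position $t$.
Suppose that $\bar z=c\,\bar z'$ for two vectors of $Z$.
By the second identity, either both have $t>1$ and $c=1$, or both have $t=1$.
There is only one state with $t=1$, because that position sees only \bos{}.
In both cases $\bar z=\bar z'$.

Thus the vectors of $Z$ are pairwise non-parallel, and they remain so after $\lambda$ rescales them.
Apply Lemma~\ref{lem:fit} to the rescaled vectors, with target $t+1/t$ for a vector of position $t$.
Let the $j$-th columns of $W_1$ and $W_2$ be $w_j$ and $c_je_3$.
Then \eqref{eq:layer} gives
\[
h^{(1)}_t[3]=-1/t+(t+1/t)=t .\qedhere
\]
\end{proof}

\subsection{Relative Positions in Later Layers}
\label{app:rel}

\Relative*

\begin{proof}
We use the construction of \citet{Kazemnejad}.
The first and third coordinates of $h^{(l-1)}_t$ are $1$ and $t$.
Let the first two rows of $W_Q$ be $e_1^\top,-e_3^\top$, and let those of $W_K$ be $e_3^\top,e_1^\top$.
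The remaining rows may read the content coordinates in any way.
Then $q_t$ begins with $(1,-t)$ and $k_i$ begins with $(i,1)$, so
\[
\ip{q_t}{k_i}=\sum_{j=3}^hq_t[j]\,k_i[j]-(t-i).
\]
The sum is $f_{\mathrm{cnt}}$, and $f_{\mathrm{rel}}(n)=-n$.
\end{proof}

\subsection{Width of the Feed-Forward Sub-Layer}
\label{app:width}

\Width*

\begin{proof}
(a) Let $A>0$ and take
\[
W_Q=e_1e_1^\top,\quad
W_K=(\log A)\,e_1e_2^\top,\quad
W_V=e_1\bigl((A+1)e_1-Ae_2\bigr)^\top,\quad
W_O=e_3e_1^\top .
\]
The \bos{} token has unnormalized weight $A$ and value $1$.
Every other token has weight $1$ and value $A+1$.
With $W_1=W_2=0$ we get
\[
h^{(1)}_t[3]=\frac{A+(A+1)(t-1)}{A+t-1}=t-\frac{(t-1)^2}{A+t-1}.
\]
Any $A\ge T^2/\delta$ gives the claim.

\medskip
(b) Use the head from Appendix~\ref{app:abs}.
The norm and the coordinate sum of $z_t$ now depend only on $t$, and so does $r_t=r(z_t)$.
Take $w_0=e_1-e_3$ and $w_j=e_1-e_2+j(e_3-e_2)$ for $1\le j\le T$.
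These vectors have coordinate sum zero, so centering does not affect inner products with them.
For all $t\ge1$ we obtain
\[
\ip{w_0}{\lambda(z_t)}_+=\frac{t+1}{t\,r_t},
\qquad
\ip{w_j}{\lambda(z_t)}_+=\frac{(t-j)_+}{t\,r_t}\quad(1\le j\le T).
\]
Output weights $c_je_3$ therefore add $t+1/t$ to the third coordinate exactly when
\[
c_0(t+1)+\sum_{j=1}^{t-1}c_j(t-j)=(t^2+1)\,r_t\qquad(t=1,\dots,T+1).
\]
This system is triangular: the equation for $t$ determines $c_{t-1}$.

\medskip
(c) Consider the input $[\bos,x,\dots,x]$.
All positions $t\ge2$ have the same query, so their attention weight on \bos{} is $p_t=A/(A+t-1)$ for a constant $A>0$.
These $T$ weights are distinct, and $t=1-A+A/p_t$.
Moreover $z_t=z(p_t)$ for an affine map $z:\R\to\R^d$.
Write $r(p)=r(z(p))$, so that $r(p)^2$ is a nonzero polynomial of degree at most $2$.

Each neuron changes sign at most once as $p$ varies.
So $\R$ splits into at most $m+1$ intervals, on each of which the third coordinate of the feed-forward output is $\ip{u}{\bar z(p)}/r(p)$ for a fixed vector $u$.
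Put $R(p)=A+(1-A)p-p\,z(p)[3]$.
Exact recovery forces every $p_t$ in such an interval to satisfy
\[
R(p)^2\,r(p)^2=p^2\ip{u}{\bar z(p)}^2 ,
\]
a polynomial equation of degree at most $6$.
If it held identically, then $\|\bar z(p)\|^2\le d\,r(p)^2$ would give $R(p)^2\le d\|u\|^2p^2$ whenever $r(p)\ne0$.
Letting $p\to0$ would contradict $R(0)=A>0$.
Each interval therefore contains at most six of the $p_t$, and $T\le6(m+1)$.
\end{proof}

\end{document}
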